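\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}{Question}

\newcommand{\A}{\mathbb A}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\HR}{{}^{*}\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\List}{\mathcal L}
\newcommand{\vr}[1]{\mathbf{#1}}
\newcommand{\Pos}{\operatorname{Pos}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\st}{\operatorname{st}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\PTIME}{\textsc{PTime}}
\newcommand{\EXPTIME}{\textsc{ExpTime}}
\newcommand{\para}[1]{\subsubsection*{#1}}

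\title{Orbit-finite linear programming without finite supports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An orbit-finite linear program has infinitely many unknowns and inequalities, but only finitely many up to renaming of atoms. Ghosh, Hofman and Lasota showed how to solve such programs over finitely supported vectors, and asked whether solvability remains decidable over arbitrary real vectors. We prove that it does, and that the optimal value of a linear objective is computable, and rational whenever it is finite. The algorithm runs in exponential time, and in polynomial time for every fixed atom dimension. This holds both when each inequality must have finitely many nonzero terms and when its sum is only required to converge absolutely.
\end{abstract}

\section{Introduction}

The unknowns and inequalities of an orbit-finite linear program are indexed by objects built from a countable set $\A$ of \emph{atoms}, and the program is finite up to permutations of $\A$. Ghosh, Hofman and Lasota~\cite{GHL} proved that such programs can be solved in \EXPTIME, and in \PTIME{} when the \emph{atom dimension}, the number of atoms in an index, is fixed.

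Their theorem concerns only \emph{finitely supported} solutions, those invariant under all permutations that fix some finite set of atoms. Decidability without this restriction is the first open question of their paper. We answer it positively, within the same complexity classes. The following examples show what changes when the restriction is removed. In them $\alpha,\beta$ range over distinct atoms, and we identify $\A$ with $\{1,2,\dots\}$.

\begin{example}
This system is taken from \cite[Section~1]{GHL}:
\[
\sum_\alpha v_\alpha\ge 1,\qquad\qquad
\sum_\beta e_{\alpha\beta}-\sum_\beta e_{\beta\alpha}\ \ge\ v_\alpha\quad(\alpha\in\A).
\]
A finitely supported vector for which these sums make sense has finitely many nonzero entries. Adding up the inequalities shows that it is not a solution. There is nevertheless a solution: put $v_1=1$, put $e_{\alpha,\alpha+1}=1$ for all $\alpha$, and put $0$ elsewhere. It sends one unit of flow to infinity.
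\end{example}

\begin{example}
Consider the constraints
\[
e_{\alpha\beta}\ge0,\qquad e_{\alpha\beta}+e_{\beta\alpha}\ge1,\qquad \sum_\beta e_{\alpha\beta}\le y_\alpha .
\]
They are solved by $y_\alpha=\alpha$, with $e_{\alpha\beta}=1$ for $\beta<\alpha$ and $e_{\alpha\beta}=0$ otherwise. In every solution, the values of $y$ on any $n$ atoms add up to at least $\binom n2$. So all solutions are unbounded, and a decision procedure has to reason about rates of growth.
\end{example}

\begin{example}\label{ex:two}
For arbitrary vectors it matters how infinite sums are read. Consider
\[
\sum_\beta e_{\alpha\beta}\ge1,\qquad e_{\alpha\beta}\le z_\alpha,\qquad \sum_\alpha z_\alpha\le1 .
\]
The first two constraints force $z_\alpha>0$ for all $\alpha$. Hence there is no solution in which every sum has finitely many nonzero terms. There is one with absolutely convergent sums: let $z_\alpha=2^{-\alpha}$, and let $e_{\alpha\beta}$ be $2^{-\alpha}$ for $2^\alpha$ atoms $\beta$ and $0$ for the others.
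\end{example}

\para{Contribution}
For both readings of infinite sums, we decide whether an orbit-finite system has a real solution, and we compute the supremum of a linear objective over all solutions. The procedures run in \EXPTIME, and in \PTIME{} for fixed atom dimension. The real solvability and optimisation problems of \cite{GHL} reduce to ours.

The proof has two parts. The first is a reduction to what we call \emph{Ramsey systems}. These are finite sets of linear inequalities whose unknowns are real functions of several integers, and which must hold on sparse increasing tuples. To obtain one, we exhaust the atoms by a chain of finite sets and record the sums of a solution over these sets. Such sums depend on the sizes of the sets in an uncontrolled way. However, if each set is drawn at random between a lower and an upper bound, their expectations are polynomials of bounded degree in the sizes. As a result, the integers occurring in coefficients (the sizes) are separated from those occurring as arguments of unknown functions (the bounds).

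The second part is an algorithm for Ramsey systems, which relies on this separation. It alternates two steps. One removes the last argument of a function by splitting the function into a divergent part, a limit and a vanishing part. The other finds the argument that governs the order of magnitude of the largest inequalities, and takes differences in it.

\para{Related research}
The closest work is \cite{GHL}, together with its predecessor on equations~\cite{GHL22}. We take three ideas from \cite{GHL}: averaging over permutations of a finite set of atoms, counting tuples by polynomials in the size of that set, and the head-and-tail iteration, which reappears in Lemma~\ref{lem:lists}. That paper uses one finite set and one parameter, whereas we need an infinite chain of them. It also records that arbitrary solutions can be handled when every inequality mentions finitely many unknowns, since then there is an equivariant solution whenever there is any.

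Arbitrary solutions of orbit-finite constraint problems with finite constraints and finite domains were studied in \cite{KKOT15}. Healy and Klin~\cite{HK} allow infinite equations and arbitrary solutions, and prove that $0$--$1$ solvability is then undecidable. Work on other kinds of atoms, such as \cite{HL18,YBK,BFLP}, deals with finite linear combinations of vectors.

Ramsey systems are related to the infinite clique problem for linear arithmetic, solved by Bergstr\"a{\ss}er, Ganardi, Lin and Zetzsche~\cite{BGLZ}, and to the Erd\H{o}s--Szekeres statements of Bukh and Matou\v{s}ek~\cite{BM}. There the unknown is a sequence, that is, a function of one argument. Separating convergent from divergent behaviour is familiar from that setting. Our Lemma~\ref{lem:top} is a variant of the classical fact that canonical orders on tuples are lexicographic \cite{NPRV,FG}. We prove the version that we need.

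\para{Outline}
Sections \ref{sec:prelim} and~\ref{sec:setting} fix the setting, and Section~\ref{sec:results} states the results. Section~\ref{sec:ramsey} solves Ramsey systems, and Section~\ref{sec:layers} studies vectors along chains of finite sets. The main theorems are proved in Sections \ref{sec:solv} and~\ref{sec:opt}, and Section~\ref{sec:conc} concludes. Two auxiliary lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

We write $\N=\{1,2,\dots\}$, $[k]=\{1,\dots,k\}$ and $n^{(k)}=n(n-1)\cdots(n-k+1)$. For a set $X$, the set of non-repeating $k$-tuples over $X$ is $X^{(k)}$. The \emph{lexicographic sign} of a finite sequence of numbers, or of signs, is the sign of its first nonzero member, or $0$ if there is none.

\para{Orbit-finite sets}
We work with equality atoms and follow the terminology of \cite{atombook,GHL}. For a finite $S\subseteq\A$, an \emph{$S$-orbit} is an orbit of the group of permutations of $\A$ fixing $S$ pointwise. A set or function invariant under this group is \emph{$S$-supported}, and it is \emph{equivariant} if $S=\emptyset$. An \emph{orbit-finite} set is a finite union of $S$-orbits, for some $S$.

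Each $S$-orbit has an $S$-supported bijection with a quotient $(\A\setminus S)^{(k)}/G$, where $G$ is a group of permutations of $[k]$ \cite[Section~2]{GHL}. The $\emptyset$-orbit of a pair $(b,c)\in\A^{(p)}\times\A^{(k)}$ is described by the partial injection $\iota$ from $[p]$ to $[k]$ with $\iota(\nu)=\nu'$ exactly when $b_\nu=c_{\nu'}$.

\para{Generic tuples}
Fix a non-principal ultrafilter $\U$ on $\N$. It is used only in correctness proofs. A property $P(i_1,\dots,i_p)$ holds \emph{generically} if, for $\U$-almost all $i_1$, for $\U$-almost all $i_2$, \dots, for $\U$-almost all $i_p$, it is true. The order of the variables matters. We use three standard facts.
\begin{enumerate}
\item[(G1)] Generic truth commutes with Boolean connectives. It is not affected by inserting variables on which the property does not depend.
\item[(G2)] For every function $\theta\colon\N\cup\{0\}\to\N$, generic tuples satisfy $i_1>\theta(0)$ and $i_{t+1}>\theta(i_t)$ for all $t<p$. In particular they are increasing.
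\item[(G3)] If $P$ holds generically, there is an infinite increasing sequence, growing as fast as we wish, all of whose subsequences of length $p$ satisfy $P$.
\end{enumerate}
For (G3), choose the members one by one so that $P(\bar u,\cdot)$ holds generically for every subsequence $\bar u$ of length at most $p$ chosen so far. Each choice has to meet only finitely many sets of $\U$.

\para{Hyperreals}
The ultrapower $\HR=\R^\N/\U$ is an ordered field containing $\R$. Write $x\preceq y$ if $|x|\le\lambda|y|$ for some real $\lambda$, and $x\prec y$ if $y\preceq x$ fails. Fix a decomposition of real vector spaces
\begin{equation}\label{eq:dec}
\HR=H_+\oplus\R\oplus H_- ,
\end{equation}
where $H_-=\{x: x\prec1\}$ and $H_+$ is any complement of $\{x:x\preceq1\}=\R\oplus H_-$. The sign of a hyperreal is the lexicographic sign of its three components. The real component of $x$ is denoted $\st(x)$.

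\section{Orbit-finite linear programming with arbitrary solutions}\label{sec:setting}

An \emph{orbit-finite system} $(\vr A,\vr t)$ consists of orbit-finite sets $B$ of rows and $C$ of columns, a finitely supported matrix $\vr A\colon B\times C\to\Z$, and a finitely supported target $\vr t\colon B\to\Z$. An \emph{objective} is a finitely supported $\vr s\colon C\to\Z$. A \emph{vector} is any function $\vr x\colon C\to\R$ whatsoever.

\begin{definition}
A vector $\vr x$ is a \emph{locally finite solution} if for every $b\in B$ the sum in
\[
\sum_{c\in C}\vr A(b,c)\,\vr x(c)\ \ge\ \vr t(b)
\]
has finitely many nonzero terms and the inequality holds. It is a \emph{summable solution} if for every $b\in B$ the sum converges absolutely and the inequality holds.
\end{definition}

The first notion is that of \cite{GHL} with the requirement of finite support deleted. For finitely supported vectors the two notions agree, because the terms of each sum then take finitely many values. In general they differ, by Example~\ref{ex:two}.

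Inputs are represented as in \cite[Section~4]{GHL}. We are given a common support $S$, the $S$-orbits of $B$ and $C$ in the form $(\A\setminus S)^{(k)}/G$, representatives of the $S$-orbits of $B\times C$, and the values of $\vr A,\vr t,\vr s$ on orbits, in binary. Throughout, $N$ is the size of the input and $d\ge1$ bounds the numbers $k$. We may take $d\le N$, and $d$ is a constant when the atom dimension is fixed.

\section{Results}\label{sec:results}

\para{Solvability problems}

\begin{theorem}\label{thm:solv}
Whether an orbit-finite system has a locally finite solution, and whether it has a summable solution, can both be decided in time $N^{O(d)}\,2^{O(d^4)}$. Thus both problems are in \EXPTIME, and in \PTIME{} for fixed atom dimension.
\end{theorem}

(The proof is in Section~\ref{sec:solv}.)

\para{Optimisation problems}
We maximise $\vr s\cdot\vr x$ over those solutions for which this sum is defined, in the same sense as the sums in the rows. The supremum of the empty set is $-\infty$.

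\begin{theorem}\label{thm:opt}
For either kind of solutions, the supremum of $\vr s\cdot\vr x$ belongs to $\Q\cup\{-\infty,+\infty\}$ and can be computed in time $N^{O(d)}\,2^{O(d^4)}$.
\end{theorem}

(The proof is in Section~\ref{sec:opt}.)

\para{Finitely supported vs arbitrary solutions}
Add to a system a fresh unknown $y$ and the row $\sum_{c\in C}\vr x(c)-y\ge0$. The locally finite solutions of the result, restricted to $C$, are the solutions of the original system with finitely many nonzero entries. Solvability and optimisation over such vectors are the subject of the main decidability theorems of \cite{GHL}, and the finitely supported variants are reduced to them there. So Theorems \ref{thm:solv} and~\ref{thm:opt} contain those statements as a special case. On that special case the algorithm of \cite{GHL} is faster, since the degree of our polynomial grows with $d$.

\para{Strict inequalities}
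A strict inequality $\ell_b(\vr x)>0$ can be replaced by $\sum_\alpha u_{b\alpha}\ge1$ and $u_{b\alpha}\le\ell_b(\vr x)$ for all $\alpha\in\A$, with fresh unknowns $u_{b\alpha}$. This works for both kinds of solutions and raises $d$ by at most one. Hence both theorems extend to systems with strict inequalities.

\section{Ramsey systems of inequalities}\label{sec:ramsey}

This section does not involve atoms. Our reduction will produce only \emph{open} systems of \emph{width} one, in which there are no separators. The more general systems defined here arise in the recursion.

A \emph{shape} of width $m\ge0$ is a finite linearly ordered set of \emph{positions}, divided into $m$ consecutive, possibly empty, \emph{segments}. Put a number from $\N$ at each position, and one more number, a \emph{separator}, after each segment. This gives a \emph{closed tuple} of the shape,
\[
(\bar\imath_1,\ r_1,\ \bar\imath_2,\ r_2,\ \dots,\ \bar\imath_m,\ r_m).
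\]
For $m\ge1$, omitting $r_m$ gives an \emph{open tuple}. The words ``increasing'' and ``generic'' refer to all entries, separators included, in the order displayed.

\begin{definition}
A \emph{Ramsey system} of width $m$ is declared to be either open or closed. It consists of finitely many \emph{unknowns} and a finite set $\Phi$ of \emph{forms}, each with a shape of width $m$. Every position of a form $\ph$ is either an \emph{argument} or a \emph{parameter}. The form is a finite sum of terms
\[
\lambda\cdot\mu\cdot f[I],
\]
where $\lambda\in\Z$, $\mu$ is a monomial in the parameter positions, $f$ is an unknown, and $I$ is a set of argument positions having, in each segment, as many elements as $f$ has positions.
\end{definition}

An \emph{assignment} gives each unknown a real function on the tuples of its shape, open or closed according to the system. Each form then becomes such a function too. At a given tuple, $\mu$ is evaluated at the entries in the parameter positions, and $f[I]$ is the value of $f$ at the subtuple made of the entries in $I$ and all the separators. By (G1) each form has a generic sign, written $\sgn\ph$. We say that the assignment \emph{realises} the vector $(\sgn\ph)_{\ph\in\Phi}$.

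A \emph{solution} is an assignment under which no form has negative sign. Let $\Pos(\Phi)$ be the set of forms that have positive sign in some solution. Sums of solutions are solutions, so one solution makes all of $\Pos(\Phi)$ positive. The \emph{rank} of a system is the largest number of positions in a form, and its \emph{degree} is the largest degree of a monomial.

\begin{example}
Take the open system of width one with forms $f(i)$, $\;f(i)-2f(j)$ and $n f(j)-f(i)$, where $i,j$ are arguments in this order and $n$ is a parameter. If $n$ comes after $i$ and $j$, then $f(i)=2^{-i}$ makes all three forms positive. If $n$ comes before them, no solution makes $f$ positive. Indeed, along a sequence given by (G3), the ratios $f(i)/f(j)$ would be unbounded while $n$ stays fixed.
\end{example}

\begin{theorem}\label{thm:ramsey}
For an open Ramsey system $\Phi$ of width one and size $s$, with rank and degree at most $p\ge1$, the set $\Pos(\Phi)$ can be computed in time $s^{O(p)}\,2^{O(p^4)}$.
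\end{theorem}

The proof takes the rest of this section. We use the following observation freely. Letting the last separator vary turns a real function on closed tuples into an $\HR$-valued function on open tuples. Every $\HR$-valued function arises in this way, and forms have the same generic signs in both views.

\subsection{Blocks and lists}

An \emph{extended assignment} is like an assignment, except that each separator is replaced by a nonempty block of entries, and each tuple may begin with one further block. The lengths of the blocks are common to all unknowns. Forms are evaluated as before, with all blocks passed to every unknown.

\begin{lemma}\label{lem:blocks}
Every sign vector realised by an extended assignment is realised by an ordinary one.
\end{lemma}

\begin{proof}
Let $\sigma$ be the sign vector. Fix the initial block to a value for which each $\ph$ still has sign $\sigma(\ph)$, generically in the remaining entries.

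Now consider a block $\bar v$ that replaces a separator, and write tuples as $(\bar u,\bar v,\bar w)$. Call $\bar u$ \emph{good} for $\ph$ if $\ph$ has sign $\sigma(\ph)$ for generic $(\bar v,\bar w)$. A generic $\bar u$ is good. Given $r\in\N$, there are finitely many pairs $(\ph,\bar u)$ with $\bar u$ good for $\ph$ and all entries of $\bar u$ below $r$. So we can choose $\bar v(r)$ such that, for each of these pairs, $\ph$ has sign $\sigma(\ph)$ at $(\bar u,\bar v(r),\bar w)$ for generic $\bar w$. Substituting $\bar v(r)$ for $\bar v$ in all unknowns replaces the block by the single entry $r$ and preserves the signs. Repeat this for each block.
\end{proof}

A \emph{list problem} is a finite family of finite lists of forms. The forms come from one Ramsey system, or from two systems with disjoint unknowns. Under an assignment, the sign of a list is the lexicographic sign of the signs of its forms. A \emph{solution} is an assignment under which no list is negative.

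The following procedure adapts the iteration of \cite[Section~5.1]{GHL}. Keep a pointer in each list, initially at its first form. Let $\Psi$ consist of the forms pointed at, and of $\psi$ and $-\psi$ for each form $\psi$ already passed. Compute $\Pos(\Psi)$, separately for each of the systems involved. If some form pointed at is not in $\Pos(\Psi)$, advance that pointer and repeat. Otherwise stop. A list is \emph{exhausted} if it is empty or its pointer has left it.

\begin{lemma}\label{lem:lists}
The number of rounds is at most one more than the total length of the lists. At termination:
\begin{enumerate}
\item[(i)] every solution of the list problem is a solution of $\Psi$, and so gives sign $0$ to the exhausted lists;
\item[(ii)] some solution of $\Psi$ makes all forms pointed at positive, and every such assignment is a solution of the list problem in which all non-exhausted lists are positive.
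\end{enumerate}
\end{lemma}

\begin{proof}
Property (i) is an invariant. It holds initially, since the first form of a nonnegative list is nonnegative. If a form pointed at is not in $\Pos(\Psi)$, then by the invariant it has sign $0$ in every solution of the list problem. So do its predecessors, and hence the next form in its list is nonnegative. Property (ii) follows from the stopping condition.
\end{proof}

\subsection{Open systems}

Let $\Phi$ be an open system of width $m$. Call an open unknown or form \emph{short} if its last segment is empty. Its tuples are then closed tuples of width $m-1$, and we regard it also as a closed unknown or form of width $m-1$.

For each unknown $g$ that is not short, introduce an open unknown $g^0$ and two closed unknowns $g^+,g^-$. All three have width $m$, and their shape is that of $g$ without the last position. Do the same for $g^0$, and so on, until short unknowns are reached. Note that $g$, $g^+$ and $g^-$ are functions on the same sequences of integers: the last entry for $g$ is the last separator for $g^\pm$.

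To each form $\ph$ over the open unknowns we assign a list $\List(\ph)$ of closed forms.
\begin{itemize}
\item If $\ph$ is short, then $\List(\ph)=(\ph)$.
\item If $\ph$ is not short and its last position is a parameter $n$, write $\ph=\sum_{e=0}^{D}n^e\ph_e$, where the forms $\ph_e$ lack this position. Then $\List(\ph)$ is the concatenation $\List(\ph_D)\cdots\List(\ph_0)$.
\item If $\ph$ is not short and its last position $t$ is an argument, define three forms without this position. The form $\ph^0$ is obtained by replacing $g[I]$ with $g^0[I\setminus\{t\}]$ whenever $t\in I$, and keeping the other terms. The closed form $\ph^\pm$ is obtained by replacing $g[I]$ with $g^\pm[I\setminus\{t\}]$ whenever $t\in I$, and deleting the other terms. Then $\List(\ph)=(\ph^+)\,\List(\ph^0)\,(\ph^-)$.
\end{itemize}
These lists involve two closed systems. One has width $m$ and smaller rank than $\Phi$. The other consists of the short forms, and has width $m-1$ and rank at most that of $\Phi$.

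\begin{lemma}\label{lem:open}
The forms $\ph\in\Phi$ and the lists $\List(\ph)$ realise the same sign vectors. In both directions, the two assignments can be chosen to agree on the short unknowns of $\Phi$.
\end{lemma}

\begin{proof}
If the last position of $\ph$ is a parameter, then under any assignment $\sgn\ph$ is the lexicographic sign of $(\sgn\ph_D,\dots,\sgn\ph_0)$, because a polynomial eventually has the sign of its leading coefficient. It therefore suffices to extend a given assignment, of either the original or the closed unknowns, to all unknowns so that
\begin{equation}\label{eq:three}
\sgn\ph\ \text{ is the lexicographic sign of }\ (\sgn\ph^+,\ \sgn\ph^0,\ \sgn\ph^-)
\end{equation}
whenever the recursion applies its third case to $\ph$. Write tuples as $(\bar u,q)$, where $q$ is the last entry.

Suppose first that the original unknowns are given. If $g$ is defined and not short, then for each $\bar u$ the sequence $q\mapsto g(\bar u,q)$ represents a hyperreal. Let $g^0(\bar u)$ be its real component in \eqref{eq:dec}, and let $q\mapsto g^\pm(\bar u,q)$ represent its component in $H_\pm$. Continue with $g^0$. In the third case the coefficients of $\ph$ do not depend on $q$, and neither do the terms with $t\notin I$. By linearity, $\ph^+(\bar u,\cdot)$, $\ph^0(\bar u)$ and $\ph^-(\bar u,\cdot)$ are the three components of $\ph(\bar u,\cdot)$. Taking $\bar u$ generic gives \eqref{eq:three}.

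Suppose now that the closed unknowns, including the short ones, are given. We define the other unknowns on increasing tuples by induction on $q$:
\[
g(\bar u,q)=M_q\,g^+(\bar u,q)+g^0(\bar u)+M_q^{-1}g^-(\bar u,q).
\]
Here $g^0(\bar u)$ is either given or already defined, as the entries of $\bar u$ are below $q$. Values on other tuples are irrelevant. In the third case we get
\[
\ph(\bar u,q)=M_q\,\ph^+(\bar u,q)+\ph^0(\bar u)+M_q^{-1}\ph^-(\bar u,q),
\]
and none of the three values on the right depends on $M_q$. For a given $q$ there are finitely many pairs $(\ph,\bar u)$ to consider. Choose $M_q>0$ so large that each of these sums has the lexicographic sign of its three summands. This gives \eqref{eq:three}.
\end{proof}

\subsection{Closed systems}

Let $\Phi$ be a closed system of width $m\ge1$. We derive $2m+1$ problems from it. The first, $\Phi^{\mathrm{op}}$, has the same unknowns and forms, read as an open system.

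The others are list problems, one for each segment $l\in[m]$ and each direction $\eps\in\{+1,-1\}$. For every unknown $f$ and position $t$ in its $l$-th segment, introduce a closed unknown $f_t$ of width $m+1$. Its shape is obtained by turning $t$ into a separator, which cuts the segment in two. Thus $f$ and $f_t$ are functions on the same sequences of integers.

For a form $\ph$ and an \emph{argument} position $t$ in its $l$-th segment, define a form $\ph_t$ of width $m+1$ as follows. Turn $t$ into a separator and delete the terms with $t\notin I$. In the other terms replace $f[I]$ by $f_{t'}[I\setminus\{t\}]$, where $t'$ is the position of $f$ that corresponds to $t$. The list $\List_{l,\eps}(\ph)$ consists of the forms $\ph_t$ in decreasing order of $\eps t$. These forms have smaller rank than $\Phi$.

\begin{lemma}\label{lem:closed}
\begin{enumerate}
\item[(a)] Every sign vector realised in one of the derived problems is realised in $\Phi$.
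\item[(b)] Suppose that $\sigma\ne0$ is realised in $\Phi$. Then there is a nonempty set $\Theta$ of forms on which $\sigma$ is nonzero, such that the vector equal to $\sigma$ on $\Theta$ and to $0$ elsewhere is realised in one of the derived problems.
\end{enumerate}
\end{lemma}

For (b) we need a fact about orders on tuples. Let $Q_1<\dots<Q_m$ be disjoint copies of $(\Q,<)$, and let $\Gamma$ be the group of order automorphisms of their union that preserve each $Q_l$. For a form $\ph$, let $O_\ph$ be the set of pairs $(\ph,\bar y)$, where $\bar y$ is an increasing map from the positions of $\ph$ to this union that sends the $l$-th segment into $Q_l$. Each $O_\ph$ is one $\Gamma$-orbit.

\begin{lemma}\label{lem:top}
Let $\preceq$ be a $\Gamma$-invariant total preorder on a nonempty finite union $W$ of sets $O_\ph$. There is a nonempty set $\Theta$ of these forms such that every element of $W_\Theta=\bigcup_{\ph\in\Theta}O_\ph$ is strictly above every element of $W\setminus W_\Theta$, and one of the following holds.
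\begin{enumerate}
\item[(1)] All elements of $W_\Theta$ are equivalent.
\item[(2)] There are $l\in[m]$, $\eps\in\{+1,-1\}$, and a position $t(\ph)$ in the $l$-th segment of each $\ph\in\Theta$, such that in $W_\Theta$
\[
\eps\, y_{t(\ph)}<\eps\, z_{t(\psi)}\quad\text{implies}\quad(\ph,\bar y)\prec(\psi,\bar z).
\]
\end{enumerate}
\end{lemma}

(The proof is in Appendix~\ref{app:top}.)

\begin{proof}[Proof of Lemma~\ref{lem:closed}]
(a) An assignment for $\Phi^{\mathrm{op}}$ is an assignment for $\Phi$ that ignores the last separator. Given an assignment for the lists $\List_{l,\eps}$, put
\[
f=\sum_t M^{\eps i_t}f_t ,
\]
where $t$ ranges over the $l$-th segment of $f$, $i_t$ is the entry at $t$, and $M>1$ depends only on the last separator. Then $\ph=\sum_tM^{\eps i_t}\ph_t$, with $t$ ranging over the argument positions in the $l$-th segment of $\ph$. Only finitely many increasing tuples have a given last separator. So $M$ can be chosen so large that, on all of them and for all $\ph$, this sum has the lexicographic sign of the values of the forms in $\List_{l,\eps}(\ph)$.

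\medskip
(b) Fix an assignment realising $\sigma$, and view it as $\HR$-valued. Let $W$ be the union of the $O_\ph$ with $\sigma(\ph)\ne0$. To compare $(\ph,\bar y)$ with $(\psi,\bar z)$, list the points occurring in $\bar y$ or $\bar z$ in increasing order, insert a separator between each $Q_l$ and $Q_{l+1}$, and replace this list by a tuple of integers. Both forms can be evaluated on the corresponding subtuples. Put $(\ph,\bar y)\preceq(\psi,\bar z)$ if the two hyperreals generically satisfy $\ph\preceq\psi$. By (G1) this is a total preorder; for transitivity, list the points of three tuples together. It depends only on the relative order of the points, so it is $\Gamma$-invariant. Let $\Theta$ be given by Lemma~\ref{lem:top}.

Choose $\psi\in\Theta$ to serve as a unit of measurement. We add to all tuples new entries $\bar z=(\bar z_1,\dots,\bar z_m)$ that fill the positions of $\psi$, with $\bar z_l$ inserted somewhere in the $l$-th segment. Let $e=|\psi(\bar z)|\in\HR$, which depends only on $\bar z$ and $r_1,\dots,r_{m-1}$. Generically $e>0$; where $e=0$, the functions below may be defined arbitrarily. Wherever the new entries are inserted, we have generically
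\begin{equation}\label{eq:small}
\ph\prec e\qquad\text{for all }\ph\in\Phi\setminus\Theta .
\end{equation}

\emph{Case (1).} Insert each $\bar z_l$ at the beginning of the $l$-th segment. Thus $\bar z_1$ is an initial block, and every other $\bar z_l$ forms a block with the preceding separator. Replace each unknown $f$ by the real function $\st(f/e)$. This is an extended open assignment, under which $\ph$ has the value $\st(\ph/e)$. For $\ph\notin\Theta$ this is generically $0$, by \eqref{eq:small}. For $\ph\in\Theta$ we have generically $\ph\preceq e\preceq\ph$, so the sign is $\sigma(\ph)$. By Lemma~\ref{lem:blocks}, the required vector is realised in $\Phi^{\mathrm{op}}$.

\emph{Case (2).} We first check that $t(\ph)$ is an argument position, for each $\ph\in\Theta$. Otherwise $\ph$ is a polynomial of some degree $D$ in that entry, with hyperreal coefficients. Take $D+2$ tuples that differ only in that entry and are jointly generic. By interpolation, the value of $\ph$ at any one of them is a real linear combination of the values at the others. But by (2), one of these values is $\succ$ all the others, which is impossible.

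Inside the $l$-th segment insert a block $(q',\bar z_l,q)$ if $\eps=+1$, or $(q,\bar z_l,q')$ if $\eps=-1$. It will stand for the new separator. Insert the other $\bar z_{l'}$ as in Case (1). Let $K_e=\{x\in\HR:x\preceq e\}$, and let $\pr_e$ be a real-linear projection of $\HR$ with kernel $K_e$. For $x\notin K_e$, the elements $x$ and $\pr_e(x)$ differ by an element of $K_e$, so they have the same sign. Define
\[
f_t=\pr_e\bigl(f(\dots q\dots)-f(\dots q'\dots)\bigr),
\]
where $q$ and $q'$ are put at position $t$. This is an extended closed assignment of width $m+1$. For an argument position $t$ of $\ph$ in the $l$-th segment we get
\begin{equation}\label{eq:diff}
\ph_t=\pr_e\bigl(\ph(\dots q\dots)-\ph(\dots q'\dots)\bigr),
\end{equation}
because the coefficients of $\ph$ do not depend on the entry at $t$, and the terms with $t\notin I$ cancel. Generically, the following hold.
\begin{itemize}
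\item If $\ph\notin\Theta$, both values in \eqref{eq:diff} lie in $K_e$, by \eqref{eq:small}. So $\ph_t=0$.
\item If $\ph\in\Theta$ and $\eps t>\eps\,t(\ph)$, then the entry at $t(\ph)$ precedes the whole new block in direction $\eps$. By (2), both values are $\prec e$. So $\ph_t=0$.
\item If $\ph\in\Theta$ and $t=t(\ph)$, then (2) gives $\ph(\dots q'\dots)\prec e\prec\ph(\dots q\dots)$. So $\ph_t$ has sign $\sigma(\ph)$.
\end{itemize}
Hence $\List_{l,\eps}(\ph)$ has sign $\sigma(\ph)$ for $\ph\in\Theta$, and sign $0$ otherwise. Lemma~\ref{lem:blocks} completes the proof.
\end{proof}

\subsection{The algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:ramsey}]
We compute $\Pos(\Phi)$ recursively, for open and closed systems of any width.

\emph{Rank zero.} This case includes all systems of width $0$. The forms are ordinary linear forms in the unknowns. Evaluating a solution at generic separators gives an ordinary solution with the same signs, and an ordinary solution gives a constant assignment. So $\ph\in\Pos(\Phi)$ if and only if the ordinary system $\Phi\ge0$, $\ph\ge1$ is solvable. This can be tested in polynomial time \cite{Schrijver}.

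\emph{Open systems of positive rank.} Run the procedure of Lemma~\ref{lem:lists} on the lists $\List(\ph)$. By Lemma~\ref{lem:open}, $\Pos(\Phi)$ is the set of forms whose lists are not exhausted.

\emph{Closed systems of positive rank.} Put $\Phi_1=\Phi$. Given $\Phi_i$, solve each of its derived problems: the open one by a recursive call, and the list problems by Lemma~\ref{lem:lists}. If one of them has a solution that is positive on a nonempty set $\Theta_i$ of forms, put $\Phi_{i+1}=\Phi_i\setminus\Theta_i$ and repeat. Otherwise stop, say at $\Phi_{k+1}$, and return $\Theta_1\cup\dots\cup\Theta_k$.

To see that this is correct, note that every solution of $\Phi$ is a solution of $\Phi_{k+1}$. If it made a form of $\Phi_{k+1}$ positive, then by Lemma~\ref{lem:closed}(b) the loop would not have stopped. Conversely, Lemma~\ref{lem:closed}(a) gives assignments $F_1,\dots,F_k$ such that $F_i$ is positive on $\Theta_i$ and has sign $0$ on $\Phi_{i+1}$. Consider $\sum_iM^{-i}F_i$, where $M$ is a sufficiently large function of the last separator. On every increasing tuple, each form has the lexicographic sign of its values under $F_1,\dots,F_k$. So this assignment is a solution of $\Phi$ that is positive on $\Theta_1\cup\dots\cup\Theta_k$.

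\emph{Complexity.} A closed system of width $m$ and rank $p'$ calls open systems of width $m$ and rank at most $p'$, and closed systems of width $m+1$ and rank less than $p'$. An open system of width $m$ and rank $p'$ calls closed systems of width $m$ and rank less than $p'$, and closed systems of width $m-1$ and rank at most $p'$. Give an open system the weight $4p'+2m$, and a closed one the weight $4p'+2m+1$. The weight decreases in every call, so the recursion has depth at most $4p+2$, and all widths are $O(p)$.

Each list has length at most $(p+3)^p$. A derived form has no more terms than the form it comes from, its integer coefficients are inherited up to sign, and its degree is no larger. Thus sizes grow by a factor of at most $2^{O(p^2)}$ per level, and all systems met have size at most $s'=s\cdot2^{O(p^3)}$. Each call does work polynomial in $s'$ and makes polynomially many recursive calls. The total time is $(s')^{O(p)}=s^{O(p)}\,2^{O(p^4)}$.
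\end{proof}

\section{Vectors along chains of finite sets}\label{sec:layers}

We return to orbit-finite systems. To treat both kinds of solutions together, put
\[
\kappa=0\ \text{ for locally finite solutions},\qquad\kappa=1\ \text{ for summable solutions}.
\]
We call a sum \emph{defined} if it has finitely many nonzero terms (for $\kappa=0$), or converges absolutely (for $\kappa=1$).

\begin{lemma}\label{lem:normal}
We may assume that $\vr A,\vr t,\vr s$ are equivariant, and that $B$ and $C$ are disjoint unions of at most $N$ orbits $B_i=\A^{(p_i)}$ and $C_j=\A^{(k_j)}$, with $p_i,k_j\le d$. The transformation takes time $N^{O(1)}2^{O(d^2)}$ and preserves solvability and the supremum.
\end{lemma}

(The proof is in Appendix~\ref{app:normal}.) From now on we assume this form and identify $\A$ with $\N$. We write $c\subseteq T$ if all atoms of the tuple $c$ belong to $T$.

Call $J\subseteq[k_j]$ \emph{visible} in $C_j$ if there are $b\in B$ and $c\in C_j$ with $\vr A(b,c)\neq0$ and $J=\{\nu:c_\nu\text{ occurs in }b\}$. For a finite $T\subseteq\A$, let $V(T)$ be the set of columns $c$, in any $C_j$, such that $\{c_\nu:\nu\in J\}\subseteq T$ for some $J$ visible in $C_j$. Clearly
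\begin{equation}\label{eq:V}
b\subseteq T\ \text{ and }\ \vr A(b,c)\ne0\quad\text{imply}\quad c\in V(T).
\end{equation}

\begin{lemma}\label{lem:visible}
The sums in all rows are defined for $\vr x$ if and only if $\sum_{c\in V(T)}\vr x(c)$ is defined for every finite $T$.
\end{lemma}

\begin{proof}
The matrix takes finitely many values, so the `if' direction follows from \eqref{eq:V}. For the converse, we show that there are finitely many rows such that each column of $V(T)$ has a nonzero coefficient in one of them.

Fix a visible $J$, witnessed by $(b,c)$, and one of the finitely many ways to fill the positions in $J$ with distinct atoms of $T$. Choose $k_j+1$ rows in the orbit of $b$ that carry these atoms at the positions which $b$ shares with $c$, and whose sets of remaining atoms are pairwise disjoint. A column $c'\in C_j$ with the prescribed atoms on $J$ avoids the remaining atoms of one of these rows, say $b'$. Then $(b',c')$ is in the orbit of $(b,c)$, so $\vr A(b',c')\neq0$.
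\end{proof}

Put $L=2d+2$. A \emph{chain} is a sequence $T_1\subsetneq\dots\subsetneq T_L$ of nonempty finite sets of atoms. We write $n_l=|T_l|$, $T_0=\emptyset$ and $n_0=0$. The atoms of $T_l\setminus T_{l-1}$ have \emph{level} $l$. For $\pi\colon[k_j]\to[L]$, the \emph{cell} $C_j(\pi)$ consists of the columns of $C_j$ whose $\nu$-th atom has level $\pi(\nu)$, for all $\nu$. Cells $B_i(\rho)$ of rows are defined in the same way. We use the same terms for infinite chains.

Given a vector $\vr x$, define the \emph{mass} of a cell and the \emph{cumulative sum} by
\[
X_j(\pi)=\sum_{c\in C_j(\pi)}\vr x(c),\qquad\quad
Y_j(\pi)=\sum\bigl\{\vr x(c):c\in C_j,\ c_\nu\in T_{\pi(\nu)}\text{ for all }\nu\bigr\}.
\]
Put $Y_j(\pi)=0$ if $\pi$ takes the value $0$. By inclusion and exclusion,
\begin{equation}\label{eq:incl}
X_j(\pi)=\sum_{E\subseteq[k_j]}(-1)^{|E|}\,Y_j(\pi-\vr 1_E).
\end{equation}
For a cell of rows, put
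\[
R_i(\rho)=\sum_{b\in B_i(\rho)}\Bigl(\ \sum_{c\subseteq T_L}\vr A(b,c)\,\vr x(c)-\vr t(b)\Bigr).
\]

\begin{definition}
The vector $\vr x$ \emph{passes the tests} on a chain if the following inequalities hold.
\begin{enumerate}
\item[(T1)] $\kappa\pm(n_{l-2}+1)\,X_j(\pi)\ge0$, whenever $\pi$ has largest value $l\ge2$, and $\pi(\nu)\le l-2$ for all $\nu$ in some set visible in $C_j$.
\item[(T2)] $\kappa+n_{L-1}\,R_i(\rho)\ge0$, for all $\rho\colon[p_i]\to[L-1]$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:poly}
The left-hand side of each test is a linear combination of the constant $1$ and the cumulative sums. The coefficients are integer polynomials in $n_1,\dots,n_L$ of degree at most $d+1$, which do not depend on $\vr x$ or on the chain. They can be computed in time $N^{O(1)}2^{O(d^2)}$.
\end{lemma}

\begin{proof}
For (T1) use \eqref{eq:incl}. For (T2), fix $c\in C_j(\pi)$ and a partial injection $\iota$ from $[p_i]$ to $[k_j]$. We count the rows $b\in B_i(\rho)$ for which $(b,c)$ lies in the orbit described by $\iota$. There are none unless $\rho(\nu)=\pi(\iota(\nu))$ for all $\nu$ in the domain of $\iota$. In that case there are
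\[
\prod_{l=1}^{L}\bigl(n_l-n_{l-1}-|\pi^{-1}(l)|\bigr)^{(e_l)}
\]
of them, where $e_l$ is the number of $\nu$ outside the domain of $\iota$ with $\rho(\nu)=l$. Since $\vr A$ is constant on orbits, $\sum_{b\in B_i(\rho)}\vr A(b,c)$ is a polynomial of degree at most $d$ in the sizes, and it is the same for all $c\in C_j(\pi)$. Likewise $|B_i(\rho)|$ is such a polynomial, and $\vr t$ is constant on $B_i$. So $R_i(\rho)$ is a combination of $1$ and the masses, with these polynomials as coefficients. Now apply \eqref{eq:incl}.
\end{proof}

The next two lemmas say that the tests are necessary on sparse chains, and sufficient for vectors that are constant on cells.

\begin{lemma}\label{lem:nec}
For every solution $\vr x$ there is a function $\theta$ with the following property. If a chain satisfies $[a_l]\subseteq T_l\subseteq[a'_l]$ and $a_l>\theta(a'_{l-1})$ for all $l\in[L]$, where $a'_0=0$, then $\vr x$ passes the tests on it.
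\end{lemma}

\begin{proof}
Let $\lambda\ge1$ bound the absolute values of the entries of $\vr A$. By Lemma~\ref{lem:visible}, for each $a\ge0$ we can choose $\theta(a)$ so that
\[
\sum\bigl\{|\vr x(c)|:c\in V([a]),\ c\not\subseteq[\theta(a)]\bigr\}\ \le\ \frac{\kappa}{\lambda\,(a+1)^{d+1}} .
\]
For (T1) put $a=a'_{l-2}\ge n_{l-2}$. Each column of the cell lies in $V([a])$ and has an atom outside $T_{l-1}\supseteq[\theta(a)]$. Hence $|X_j(\pi)|\le\kappa/(n_{l-2}+1)$.

For (T2) put $a=a'_{L-1}\ge n_{L-1}$. The cell has at most $(a+1)^d$ rows, each contained in $[a]$. By \eqref{eq:V}, restricting the sum in such a row to the columns contained in $T_L\supseteq[\theta(a)]$ changes it by at most $\kappa/(a+1)^{d+1}$. As $\vr x$ is a solution, $R_i(\rho)\ge-\kappa/(a+1)\ge-\kappa/n_{L-1}$.
\end{proof}

\begin{lemma}\label{lem:suff}
Let $T_1\subsetneq T_2\subsetneq\cdots$ be an infinite chain with union $\A$ and $|T_l|\ge2^l$. If $\vr x$ is constant on each of its cells and passes the tests on each subchain of length $L$, then $\vr x$ is a solution.
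\end{lemma}

\begin{proof}
Fix $h\ge1$. The set $V(T_h)$ is a union of cells. Let $C_j(\pi)$ be one of them, with largest level $l\ge h+2$. Form a subchain from $T_{l-2}$ and all sets $T_{\pi(\nu)}$ and $T_{\pi(\nu)-1}$ other than $T_0$. These are at most $2d+1$ sets; add later sets to reach length $L$. The set $C_j(\pi)$ is also a cell of this subchain, in which $T_{l-2},T_{l-1},T_l$ are consecutive, and (T1) applies to it. As $\vr x$ is constant on the cell,
\[
\sum_{c\in C_j(\pi)}|\vr x(c)|=|X_j(\pi)|\le\kappa\,2^{-(l-2)}.
\]
Each $C_j$ has at most $l^d$ cells with largest level $l$, and all cells are finite. So $\sum_{c\in V(T_h)}\vr x(c)$ is defined. By Lemma~\ref{lem:visible}, the sums in all rows are defined.

Now fix a cell $B_i(\rho)$. Take the at most $2d$ sets $T_{\rho(\nu)}$ and $T_{\rho(\nu)-1}$ other than $T_0$, add later sets to reach length $L-2$, and append $T_l,T_{l+1}$ for a large $l$. Test (T2) on this subchain gives
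\[
\sum_{b\in B_i(\rho)}\Bigl(\ \sum_{c\subseteq T_{l+1}}\vr A(b,c)\,\vr x(c)-\vr t(b)\Bigr)\ \ge\ -\kappa\,2^{-l}.
\]
Letting $l\to\infty$ shows that the sum of the inequalities indexed by $B_i(\rho)$ holds. The permutations of $\A$ that preserve all levels preserve $\vr A,\vr t,\vr x$ and act transitively on $B_i(\rho)$. So these inequalities all have the same slack, and each of them holds.
\end{proof}

\section{Decidability of real solvability}\label{sec:solv}

We construct an open Ramsey system $\Phi$ of width one. It has an unknown $x_0$ with no positions, which stands for the constant $1$. It also has an unknown $F_{j,\tau,w}$ with $2h$ positions for each orbit $C_j$, each surjection $\tau\colon[k_j]\to[h]$ (where $h\ge0$), and each tuple of exponents $w=(w_1,\dots,w_h)$ with $0\le w_e\le|\tau^{-1}(e)|$.

Consider $3L$ positions, named in order
\[
a_1,\ n_1,\ a'_1,\quad a_2,\ n_2,\ a'_2,\quad\dots,\quad a_L,\ n_L,\ a'_L .
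\]
The $n_l$ are parameters and the others are arguments. Let $\pi\colon[k_j]\to[L]$ have values $l_1<\dots<l_h$, and let $\tau$ be the surjection with $\pi(\nu)=l_{\tau(\nu)}$. Put
\begin{equation}\label{eq:hatY}
\widehat Y_j(\pi)=\sum_w n_{l_1}^{w_1}\cdots n_{l_h}^{w_h}\cdot F_{j,\tau,w}\bigl(a_{l_1},a'_{l_1},\dots,a_{l_h},a'_{l_h}\bigr).
\end{equation}
For each test, take its left-hand side as given by Lemma~\ref{lem:poly}, and replace $Y_j(\pi)$ by $\widehat Y_j(\pi)$ and the constant $1$ by $x_0$. These expressions are the forms of $\Phi$, together with the form $x_0$, which has no positions. They are legitimate forms, because coefficients involve only the $n_l$, and unknowns are applied only to the $a_l$ and $a'_l$.

If $k_j=0$, then $C_j$ is a single column, and it gives rise to a single unknown with no positions. We identify the two.

\begin{lemma}\label{lem:red}
The system $(\vr A,\vr t)$ has a solution if and only if $\Phi$ has a solution with $x_0=1$. In both directions, the values of the columns with $k_j=0$ can be preserved.
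\end{lemma}

\begin{proof}
Let $\vr x$ be a solution of $(\vr A,\vr t)$. For $a<n<a'$, let $T(a,n,a')$ be chosen uniformly among the $n$-element sets $T$ with $[a]\subseteq T\subseteq[a']$. For a finite set $E$ of atoms,
\[
\Pr\bigl[E\subseteq T(a,n,a')\bigr]=
\begin{cases}
(n-a)^{(k)}\big/(a'-a)^{(k)}&\text{if }E\subseteq[a'],\text{ where }k=|E\setminus[a]|,\\[2pt]
0&\text{otherwise.}
\end{cases}
\]
For fixed $E,a,a'$, this is a polynomial in $n$ of degree at most $|E|$.

Given an increasing tuple $(a_1,n_1,a'_1,\dots,a_L,n_L,a'_L)$, choose the sets $T_l=T(a_l,n_l,a'_l)$ independently. They always form a chain, with sizes $n_1,\dots,n_L$. In the notation of \eqref{eq:hatY},
\[
\mathbb E\,Y_j(\pi)=\sum_{c\in C_j}\vr x(c)\prod_{e=1}^h\Pr\bigl[\{c_\nu:\tau(\nu)=e\}\subseteq T_{l_e}\bigr],
\]
and the sum has finitely many nonzero terms. This is a polynomial in $n_{l_1},\dots,n_{l_h}$, of degree at most $|\tau^{-1}(e)|$ in $n_{l_e}$. Its coefficients depend only on $j$, $\tau$ and the numbers $a_{l_1},a'_{l_1},\dots,a_{l_h},a'_{l_h}$. Take these coefficients as the values of the $F_{j,\tau,w}$, and put $x_0=1$. Then $\widehat Y_j(\pi)=\mathbb E\,Y_j(\pi)$.

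The coefficients in the tests depend only on the sizes, which are not random. So the form that comes from a test evaluates to the expectation of the left-hand side of that test. By (G2) and Lemma~\ref{lem:nec}, for a generic tuple every outcome passes the tests. Thus we have a solution of $\Phi$.

\medskip
Conversely, take a solution of $\Phi$ with $x_0=1$. By (G3) there is an infinite increasing sequence, which we name
\[
a_1,\ n_1,\ a'_1,\ a_2,\ n_2,\ a'_2,\ \dots,
\]
such that the forms are nonnegative on all its subsequences of length $3L$. We may assume $n_l\ge2^l$ and $n_l-n_{l-1}\ge d$ for all $l$. Let $T_l=[n_l]$. All cells of this infinite chain are nonempty.

Formula \eqref{eq:hatY} now defines a real number $\widehat Y_j(\pi)$ for every $\pi\colon[k_j]\to\N$. Put $\widehat Y_j(\pi)=0$ if $\pi$ takes the value $0$. Define $\vr x$ by
\[
\vr x(c)=\frac1{|C_j(\pi)|}\sum_{E\subseteq[k_j]}(-1)^{|E|}\,\widehat Y_j(\pi-\vr 1_E)\qquad\text{for }c\in C_j(\pi).
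\]
This vector is constant on cells. Summing over the cells $C_j(\pi')$ with $\pi'\le\pi$ telescopes, and gives $Y_j(\pi)=\widehat Y_j(\pi)$.

Consider a subchain $T_{l_1},\dots,T_{l_L}$. Its cumulative sums are among those of the whole chain. Hence the left-hand sides of its tests are the values of the forms of $\Phi$ on the subsequence $(a_{l_1},n_{l_1},a'_{l_1},\dots,a_{l_L},n_{l_L},a'_{l_L})$, and these are nonnegative. By Lemma~\ref{lem:suff}, $\vr x$ is a solution.

In both constructions, a column with $k_j=0$ keeps its value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:solv}]
Solutions of $\Phi$ can be scaled. So by Lemma~\ref{lem:red}, the system $(\vr A,\vr t)$ is solvable if and only if $x_0\in\Pos(\Phi)$. The system $\Phi$ has rank at most $6d+6$ and degree at most $2d+1$. There are at most $3NL^d$ tests, so by Lemma~\ref{lem:poly} it is constructed in time $N^{O(1)}2^{O(d^2)}$. Theorem~\ref{thm:ramsey} gives the bound $N^{O(d)}\,2^{O(d^4)}$.
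\end{proof}

\section{Optimisation problems}\label{sec:opt}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Add a column $z$ with no atoms and the row $\vr s\cdot\vr x-z\ge0$. The required value is the supremum of $z$ over the solutions of the new system. Let $\Phi$ be its Ramsey system. By Lemma~\ref{lem:red}, the value is the supremum of $z$ over the solutions of $\Phi$ with $x_0=1$. The unknowns $x_0$ and $z$ are short. So by Lemma~\ref{lem:open} we may equally take the supremum over the solutions, with $x_0=1$, of the list problem $(\List(\ph))_{\ph\in\Phi}$.

Run the procedure of Lemma~\ref{lem:lists} on this list problem. If the list $\List(x_0)=(x_0)$ gets exhausted, return $-\infty$. Otherwise write the final set $\Psi$ as $\Psi_0\cup\Psi_1$, where $\Psi_0$ is closed of width $0$ and $\Psi_1$ is closed of width $1$. The two parts have disjoint unknowns, and $\Psi_0$ is a finite set of ordinary linear forms with integer coefficients. Return the value of the ordinary linear program
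\begin{equation}\label{eq:lp}
\text{maximise }z\quad\text{subject to}\quad\Psi_0\ge0,\quad x_0=1 .
\end{equation}

By Lemma~\ref{lem:lists}(i), this value is at least the supremum. For the opposite inequality, use Lemma~\ref{lem:lists}(ii) to fix a solution of $\Psi$ in which all forms pointed at are positive. One of these forms is $x_0$, so we may scale the solution to have $x_0=1$. Let $y^*$ be its part for $\Psi_0$.

Take any feasible point $y$ of \eqref{eq:lp} and any $0<\delta<1$. The point $(1-\delta)y+\delta y^*$ is feasible, and makes positive all forms of $\Psi_0$ that are pointed at. Together with the fixed solution of $\Psi_1$, it solves the list problem, again by Lemma~\ref{lem:lists}(ii). Letting $\delta\to0$ shows that the supremum is at least the value of $z$ at $y$.

So the supremum equals the value of \eqref{eq:lp}, which is rational or $+\infty$. The computation is that of Theorem~\ref{thm:solv}, followed by one ordinary linear program.
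\end{proof}

To decide whether a finite supremum is attained, add the row stating that $\vr s\cdot\vr x$ is at least this rational number, and apply Theorem~\ref{thm:solv}.

\section{Conclusions}\label{sec:conc}

Finite support is not needed for orbit-finite linear programming to be decidable, nor for it to be in \EXPTIME{} in general and in \PTIME{} for fixed atom dimension. Integer programming is undecidable with or without finite support \cite{GHL,HK}, so the contrast between real and integer solutions persists. We end with two questions.

\begin{question}
Can the running time in Theorem~\ref{thm:solv} be improved to $f(d)\cdot N^{O(1)}$, as in the finitely supported case? The exponent $O(d)$ comes from the nesting of the loops in Section~\ref{sec:ramsey}.
\end{question}

\begin{question}
Is solvability by arbitrary real vectors decidable over the ordered atoms $(\Q,<)$? Section~\ref{sec:layers} permutes the atoms of each level, and this has no counterpart there.
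\end{question}

\appendix

\section{Missing proofs}

\subsection{Proof of Lemma~\ref{lem:top}}\label{app:top}

A \emph{down-set} is a subset of $W$ closed downwards under $\preceq$. Down-sets are linearly ordered by inclusion. There are finitely many $\Gamma$-invariant ones, so there is a largest $\Gamma$-invariant down-set $D_0\ne W$, possibly empty. Its complement is $W_\Theta$ for a nonempty set $\Theta$, and lies strictly above $D_0$. Suppose that (1) fails. We prove (2).

For a finite set $F$ of points, let $\Gamma_F$ be its pointwise stabiliser in $\Gamma$. Pick $x\prec x'$ in $W_\Theta$. The down-set $\{w:w\preceq x\}$ lies strictly between $D_0$ and $W$, and is invariant under $\Gamma_F$, where $F$ is the set of coordinates of $x$. Among all pairs $(D,F)$ such that $D$ is a $\Gamma_F$-invariant down-set with $D_0\subsetneq D\subsetneq W$, choose one with $|F|$ minimal. By the choice of $D_0$, the set $F$ is nonempty.

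Pick $q\in F$, say $q\in Q_l$, and let $G=F\setminus\{q\}$. Let $I$ be the largest interval of $Q_l$ that contains $q$ and avoids $G$. For $y\in I$ put $D(y)=\gamma(D)$, where $\gamma\in\Gamma_G$ maps $q$ to $y$. This does not depend on the choice of $\gamma$. Any two of the down-sets $D(y)$ are comparable, and $\Gamma_G$ acts transitively on increasing pairs from $I$. So $y\mapsto D(y)$ is monotone. We treat the case where it is increasing, with $\eps=+1$. The decreasing case is symmetric, with $\eps=-1$.

The union and the intersection of the sets $D(y)$ are $\Gamma_G$-invariant down-sets. By minimality of $|F|$, the union is $W$ and the intersection is $D_0$. Hence, for each $x\in W_\Theta$, the set $\{y\in I:x\in D(y)\}$ is a nonempty proper final segment of $I$. It is invariant under the automorphisms that fix $G$ and the coordinates of $x$. Therefore its left endpoint is a coordinate of $x$ that lies in $I$.

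Call an element of $W_\Theta$ \emph{placed} if its coordinates in $Q_l$ lie in $I$ and, for each $l'\ne l$, its coordinates in $Q_{l'}$ lie below all points of $G\cap Q_{l'}$. The placed elements of $O_\ph$ form a single $\Gamma_G$-orbit. So for all of them the endpoint above sits at the same position, which we call $t(\ph)$.

Let $(\ph,\bar y)$ and $(\psi,\bar z)$ be placed, with $y_{t(\ph)}<z_{t(\psi)}$. For any $y$ strictly between these two points, $D(y)$ contains the first element and not the second. Thus $(\ph,\bar y)\prec(\psi,\bar z)$. Finally, any two elements of $W_\Theta$ can be mapped to placed elements by one automorphism in $\Gamma$. Since $\preceq$ is $\Gamma$-invariant, (2) follows. \qed

\subsection{Proof of Lemma~\ref{lem:normal}}\label{app:normal}

We use the construction of \cite[Appendix~A.4]{GHL}, and check that it does not rely on finite support of solutions.

Replace each $S$-orbit $(\A\setminus S)^{(k)}/G$ of $B$ or $C$ by $(\A\setminus S)^{(k)}$. This gives sets $B',C'$ and $S$-supported surjections $f\colon B'\to B$ and $g\colon C'\to C$ with finite fibres. Put
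\[
\vr A'(b,c)=\vr A(f(b),g(c)),\qquad\vr t'=\vr t\circ f,\qquad\vr s'=\vr s\circ g .
\]
From a vector $\vr x$ over $C$, obtain $\vr x'$ over $C'$ by dividing each value $\vr x(c)$ equally among the elements of $g^{-1}(c)$. From a vector $\vr x'$ over $C'$, obtain $\vr x$ by summing over each fibre. As the fibres are finite, both operations take a defined sum in a row, or in the objective, to a defined sum with the same value. This holds for either meaning of ``defined''. So solvability and the supremum are preserved.

The new instance is invariant under all permutations of $\A\setminus S$, which we take as the new set of atoms. Each of the at most $N^2$ pairs of row and column orbits splits into at most $(d+1)^d$ orbits. The value of $\vr A'$ on each of them is found by comparison with the given representatives, trying at most $(d!)^2$ pairs of permutations for each. This gives the stated time bound. \qed

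\end{document}
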